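# Multiple Dummies on a Random Sub-Table Are Order-Optimal for Non-Interactive Locally Private Collection of Bounded-Order Marginals

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsensing record has many attributes, but the aggregator usually needs cross tabulations (marginals) of only a few at a time. The S2M scheme of Sei and Ohsuga merges all attributes into one and reports a random set of cells, at a cost exponential in the number of attributes. We prove that it suffices to run S2M on a randomly chosen subset of the attributes. For every family of marginals of order at most $k$, all domain sizes, and every $\epsilon>0$, this scheme matches the worst-case $\ell_1$ error of any non-interactive $\epsilon$-locally private protocol, on every marginal at once, within a factor $2^{O(k)}$. The same holds against fully interactive protocols if the attributes are binary, or if the error is below $2^{-O(k)}/M$, where $M$ is the number of marginals. Some restriction of this kind is necessary. For fixed $k$, fixed $\epsilon\le1$ and a small fixed error, all $k$-way marginals of $g$ attributes with $F$ categories need $\Theta(g^kF^{2k})$ participants without interaction, but only $\widetilde O(g^kF^k+gF^{2k})$ with it. Our main tool is an inequality that dominates every interaction term of a bounded density by those of a random subcube.**

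***Index Terms*—local differential privacy, contingency tables, subset selection, minimax bounds, level-$k$ inequality.**

## I. INTRODUCTION

In mobile crowdsensing, each participant holds a record with attributes such as location, time, noise level and age. The aggregator wants to know how these attributes vary together. The participants may trust neither the aggregator nor each other, so every record must be randomized on the participant's own device.

Sei and Ohsuga [1] proposed Single to Randomized Multiple Dummies (S2M) for this setting. S2M treats the whole record as one categorical value and reports a random set of categories. For estimating a single table, this mechanism is now known to be asymptotically optimal, up to the rounding of the set size [3], [4].

With many attributes, however, the full table is too large to estimate, and the aggregator asks for a family of small marginals. Many designs then become possible. A participant may merge the attributes, divide the privacy budget among them, report a parity, or send a complicated function of the entire record. To our knowledge, the best design was not known for general families of marginals at general privacy levels, even up to constant factors.

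We show that the design problem reduces to choosing which attributes to merge. Our contributions are as follows.

1. We prove that every non-interactive protocol is matched, within a factor $2^{O(|A|)}$ on every marginal $A$ simultaneously, by S2M applied to a random subset of the attributes. There is no condition on $\epsilon$, the domain sizes, or the number of participants. The result extends to fully interactive protocols for binary attributes or at high accuracy (Theorem V.3).
2. In these cases, for marginals of order at most $k$ and a sufficiently small target error, we determine the required number of participants within a factor $2^{O(k)}$. It is given by a fractional covering program (Theorem V.4).
3. We prove the underlying inequality for arbitrary bounded densities on finite product spaces (Theorem V.2). It controls each interaction term separately, whereas the classical level-$k$ inequality controls their sum.
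4. We show that, for $\epsilon\le1$, large domains and moderate accuracy, interaction saves a polynomial factor (Theorem VI.2).

Section II gives the models, and Section III reviews earlier work. Section IV describes the scheme, and Section V determines its parameters and states its optimality. Section VI evaluates the bounds on specific workloads. Section VII discusses extensions and limitations, and Section VIII concludes. The longer proofs are in the appendices.

## II. MODELS

### A. Application Model

There are $g$ attributes, and attribute $i$ has $F_i\ge2$ categories. A record is an element of $\mathcal X=\prod_{i=1}^g\mathbb Z_{F_i}$. For $A\subseteq[g]$, let $F_A=\prod_{i\in A}F_i$, and let $x_A$ be the restriction of $x$ to $A$.

The records $X_1,\dots,X_N$ of the $N$ participants are drawn independently from an unknown distribution $\theta$. The *marginal* $\theta_A$ is the probability vector of the attributes in $A$, and its *order* is $|A|$. A *workload* $\mathcal W$ is a family of $M$ distinct nonempty subsets of $[g]$.

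### B. Attack Model

As in [1], the aggregator follows the protocol but may collude with all participants except one. We therefore treat the whole transcript $Y$, including the aggregator's coins, as public. Transcripts take countably many values.

In a *non-interactive* protocol, the aggregator first publishes random coins. Each participant then sends one message, computed from those coins, her record and her private coins. In a *fully interactive* protocol, participants may speak repeatedly, and each message may also depend on all earlier messages.

### C. Privacy Metric

**DEFINITION II.1.** *A protocol is $\epsilon$-private if $P(y\mid\mathbf x)\le e^\epsilon P(y\mid\mathbf x')$ for every transcript $y$ and all $\mathbf x,\mathbf x'\in\mathcal X^N$ that differ in one record.*

Throughout, we write
$$K=e^\epsilon+1,\qquad \tau=1-e^{-\epsilon}.$$

### D. Utility Metric

**DEFINITION II.2.** *The error of a protocol on the marginal $A$ is*
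$$\mathrm{err}_A=\sup_\theta E\|\widehat\theta_A(Y)-\theta_A\|_1 .$$

We analyze our scheme in squared $\ell_2$ distance and prove the lower bounds in $\ell_1$ distance. Since $\|v\|_1^2\le F_A\|v\|_2^2$, each of these bounds gives one for the other metric. They therefore also apply to the mean squared error (MSE).

### E. Problem

**PROBLEM II.3.** *Given the domain sizes, $\mathcal W$, $\epsilon$ and $N$, determine which error vectors $(\mathrm{err}_A)_{A\in\mathcal W}$ are attainable by $\epsilon$-private protocols, and find protocols that attain them.*

## III. RELATED WORK

The randomizer of S2M was also proposed by Wang et al. [2] and by Ye and Barg [3], and is known as subset selection. Ye and Barg [4] proved that it attains the exact asymptotic minimax constant. Pan [5] studies the strict optimality of frequency estimators. These results concern one table.

For marginals, Cormode et al. [6] analyzed several protocols, including sampling a marginal and sampling a parity. Zhang et al. [7] proposed CALM, which adapts PriView [8] to the local model. It assigns each participant a subset of the attributes, called a view, and runs a frequency oracle on that view. Our scheme follows this design, and we do not claim the idea of views. What is new is the proof that no other mechanism is substantially better. McKenna et al. [9] optimize mechanisms numerically for a given workload.

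Edmonds et al. [10] characterized the non-interactive sample complexity of linear queries up to logarithmic factors. Nikolov and Tang [11] studied optimal unbiased mechanisms. In the local model, these characterizations concern non-interactive protocols in the high-privacy regime.

Duchi and Rogers [12], Barnes et al. [13] and Acharya et al. [14] developed lower bounds for interactive protocols that cover large $\epsilon$. They obtain tight results for problems such as mean estimation and single tables. Our reduction from estimation to an information bound follows the approach of [13], [14]. For a general workload, however, one must know how information can be divided among overlapping marginals of different sizes. Theorem V.2 supplies this.

On the Boolean cube, the level-$k$ inequality [15] bounds the total Fourier weight of a bounded density at level $k$. That is enough for the workload of all binary $k$-way marginals. The closest result to Theorem V.2 that we know is Blei's theory of combinatorial dimension; see Blei and Janson [16]. It relates the moment growth of a Rademacher chaos to the dense subsets of its index set. Our Lemma A.1 is a weighted, fixed-scale statement of this type. For larger alphabets, Keller et al. [17] proved level-$k$ inequalities for functions that satisfy a globalness condition. Theorem V.2 has no such condition.

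Interaction was first shown to help in the local model by Kasiviswanathan et al. [18]. Our interactive protocol combines multiplicative weights [19] with the random one-bit identity test of Acharya et al. [20].

## IV. PROPOSED METHOD

### A. Analysis of S2M

On a domain with $F\ge2$ cells, S2M uses the parameters
$$s=\max(\lfloor F/K\rfloor,1),\qquad p=\frac{e^\epsilon s}{F-s+e^\epsilon s},\qquad q=\frac{s-p}{F-1}.\tag{1}$$
It reports a set $R$ of $s$ cells. The true cell is included with probability $p$, and the remaining elements are chosen uniformly from the other cells. The probability of any given set takes two values with ratio $e^\epsilon$, so S2M is $\epsilon$-private [1, Theorem V.2].

We define its *efficiency* by
$$\rho(F)=\frac{(F-1)(p-q)^2}{s(F-s)}=\frac{s(F-s)(e^\epsilon-1)^2}{(F-1)(F-s+e^\epsilon s)^2}.$$

**Lemma IV.1.** *For all $F\ge2$ and $\epsilon>0$,*
$$\frac{\tau^2}{16}\min(1,K/F)\le\rho(F)\le\tau^2\min(1,K/F).\tag{2}$$

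*Proof.* If $F<K$, then $s=1$ and $e^\epsilon\le F-1+e^\epsilon\le2e^\epsilon$. Hence $\tau^2/4\le\rho(F)\le\tau^2$.

If $F\ge K$, then $F/(2K)\le s\le F/K$. This gives $(F-s)/(F-1)\ge1/2$ and $F-s+e^\epsilon s\le2e^\epsilon F/K$, and the lower bound follows. The upper bound follows from $(F-s+e^\epsilon s)^2\ge4e^\epsilon s(F-s)$. □

Merging attributes therefore costs only a constant factor until the merged domain has about $K$ cells. Beyond that point, a larger sub-table contains more marginals but says less about each.

### B. The Anonymization Algorithm

A *view* is a nonempty set $V\subseteq[g]$. We write $\rho_V=\rho(F_V)$. The only design parameter of our scheme, which we call S2Mv, is a distribution $\pi$ on views.

**Algorithm 1** Node protocol of S2Mv for a record $x$

1. Draw $V\sim\pi$, independently of $x$.
2. Run S2M on the cell $x_V$, with $F=F_V$ and the full budget $\epsilon$, to obtain $R$.
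3. Send $(V,R)$.

The view is independent of the record, so S2Mv is non-interactive and $\epsilon$-private.

**Example 1.** Let $e^\epsilon=9$. Suppose that the chosen view consists of a location with 50 categories and a noise level with 3. The node reports $s=15$ of the 150 cells and includes the true cell with probability $1/2$. It ignores its other attributes.

### C. The Reconstruction Algorithm

The *coverage* of a marginal $A$ is
$$I_A(\pi)=\sum_{V\supseteq A}\pi(V)\rho_V .\tag{3}$$
Let $u_A$ be the uniform probability vector on the cells of $A$.

**Algorithm 2** Aggregator protocol of S2Mv for a marginal $A$

1. For each report $(V_n,R_n)$ with $V_n\supseteq A$, form the table $\xi_n=(\mathbf 1_{R_n}-s/F_{V_n})/(p-q)$, using (1) for $V_n$.
2. Sum $\xi_n$ over the attributes in $V_n\setminus A$ to obtain $\xi_{n,A}$.
3. Compute
$$\widetilde\theta_A=u_A+\frac1{NI_A(\pi)}\sum_{n:V_n\supseteq A}\rho_{V_n}\xi_{n,A}.$$
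4. Output the Euclidean projection $\widehat\theta_A$ of $\widetilde\theta_A$ onto the probability simplex.

If $I_A(\pi)=0$, the output is $u_A$. We read $1/0$ as $\infty$ below.

## V. PARAMETER DETERMINATION

### A. Expected Error

**Theorem V.1.** *For every $\pi$, $\theta$ and nonempty $A$, S2Mv satisfies*
$$E\|\widehat\theta_A-\theta_A\|_2^2\le\frac1{NI_A(\pi)},\qquad \mathrm{err}_A\le\min\left(2,\sqrt{\frac{F_A}{NI_A(\pi)}}\right).\tag{4}$$

*Proof.* Fix a view $V\supseteq A$, and let $\delta_a$ be the indicator vector of a cell $a$. We have $E[\mathbf 1_R\mid x]=q+(p-q)\delta_{x_V}$ and $s/F_V=q+(p-q)/F_V$. Hence $E[\xi\mid x]=\delta_{x_V}-u_V$, and $\widetilde\theta_A$ is unbiased.

Translations act transitively on the cells, commute with S2M and preserve $\|\xi_A\|_2$. Thus $E[\|\xi_A\|_2^2\mid x]$ does not depend on $x$, and we may compute it for a uniform record $X$.

In that case, the second-moment matrices of $\xi$ and $\delta_{X_V}-u_V$ are invariant under all permutations of the cells and annihilate constant vectors. They are therefore proportional. Their traces are $(1-1/F_V)/\rho_V$ and $1-1/F_V$. It follows that
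$$E[\|\xi_A\|_2^2\mid x]=\frac{E\|\delta_{X_A}-u_A\|_2^2}{\rho_V}=\frac{1-1/F_A}{\rho_V}.\tag{5}$$

Each of the $N$ independent terms $\mathbf 1\{V_n\supseteq A\}\rho_{V_n}\xi_{n,A}/I_A(\pi)$ thus has second moment at most $1/I_A(\pi)$. Projection does not increase the $\ell_2$ error, which proves the first bound. The second follows from the Cauchy–Schwarz inequality. □

### B. Information in an Arbitrary Report

Inner products and unsubscripted norms of functions on $\mathcal X$ are those of $L^2$ with the uniform distribution. A *density* is a nonnegative function with mean 1. Let $E_i$ be the operator that averages over attribute $i$. The *interaction term* of a function $\nu$ on $A$ is the orthogonal projection
$$\nu^{=A}=\prod_{i\in A}(\mathrm{Id}-E_i)\prod_{i\notin A}E_i\;\nu .$$
Terms for different sets $A$ are orthogonal.

Consider the density of a subcube that fixes the attributes in $V$. Its maximum is $F_V$. Moreover, $\|\nu^{=A}\|^2$ equals $\prod_{i\in A}(F_i-1)$ if $A\subseteq V$, and equals 0 otherwise. The next theorem says that random subcubes dominate all other densities.

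**Theorem V.2.** *Let $\nu$ be a density on $\mathcal X$ with $\nu\le D$. There is a random set $V\subseteq[g]$ such that $E[F_V]\le14D$ and, for every nonempty $A\subseteq[g]$,*
$$\|\nu^{=A}\|^2\le87^{|A|}\,F_A\,P(A\subseteq V).\tag{6}$$

The proof is in Appendix A. It is important that the bound on $E[F_V]$ is linear in $D$. A bound $D^C$ with $C>1$ would lose a factor exponential in $\epsilon$ below.

### C. Optimality of the Scheme

Let $c_k=1/(300\cdot35^k)$. We have not optimized this constant.

**Theorem V.3.** *Fix any domain sizes, any $N\ge1$, any $\epsilon>0$, and any $\epsilon$-private protocol with any estimators.*

*(a) If the protocol is non-interactive, there is a distribution $\pi$ on views such that, for every nonempty $A\subseteq[g]$,*
$$\mathrm{err}_A\ge c_{|A|}\min\left(1,\sqrt{\frac{F_A}{NI_A(\pi)}}\right).$$

*(b) If the protocol is fully interactive, then for every workload $\mathcal W$ there is a $\pi$ such that, for every $A\in\mathcal W$,*
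$$\mathrm{err}_A\ge c_{|A|}\min\left(\frac1M,\sqrt{\frac{F_A}{NI_A(\pi)}}\right).$$
*These bounds hold for the average errors under a single prior on $\theta$.*

*(c) If the protocol is fully interactive, there is a $\pi$ such that, for every nonempty $A\subseteq[g]$,*
$$\mathrm{err}_A\ge c_{|A|}\min\left(1,\sqrt{\frac1{NI_A(\pi)}}\right).$$

The proof is in Appendix B.

By (4) and part (a), every non-interactive protocol is matched by one instance of S2Mv, whose error on each $A$ is at most $600\cdot35^{|A|}$ times as large. Part (b) gives the same conclusion for an interactive protocol on each $A\in\mathcal W$ with $\mathrm{err}_A<c_{|A|}/M$. For binary attributes $F_A=2^{|A|}$, so part (c) gives the factor $600\cdot50^{|A|}$ at every accuracy.

### D. Optimized Parameters

Consider the fractional covering program
$$\Lambda=\min\Big\{\sum_V n_V:\ n_V\ge0,\ \ \sum_{V\supseteq A}\rho_Vn_V\ge F_A\ \text{ for all }A\in\mathcal W\Big\}.\tag{7}$$

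**Theorem V.4.** *Suppose that all marginals in $\mathcal W$ have order at most $k$ and at most $Q$ cells. With $\pi(V)=n_V/\Lambda$ for an optimal solution of (7), S2Mv attains $\max_{A\in\mathcal W}\mathrm{err}_A\le\alpha$ whenever $N\ge\Lambda/\alpha^2$.*

*Conversely, suppose that an $\epsilon$-private protocol attains this error with $\alpha<c_k$. If it is non-interactive, or if $\alpha<c_k/M$, then*
$$N\ge c_k^2\,\Lambda/\alpha^2 .$$
*Without either condition, $N\ge c_k^2\Lambda/(Q\alpha^2)$.*

*Proof.* The stated $\pi$ has $I_A(\pi)\ge F_A/\Lambda$, so (4) gives the first claim.

Under either condition, Theorem V.3(a) or (b) gives a $\pi$ with $c_k^2F_A\le N\alpha^2I_A(\pi)$ for all $A\in\mathcal W$. Hence $n_V=N\alpha^2\pi(V)/c_k^2$ is feasible in (7). In general, part (c) shows that $n_V=QN\alpha^2\pi(V)/c_k^2$ is feasible. □

## VI. EVALUATION

Our evaluation is analytical.

### A. Symmetric Workloads

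Suppose that every attribute has $F$ categories and every marginal has order $k$. Suppose also that a group of permutations of the attributes acts transitively on $\mathcal W$. Let $m(V)$ be the number of marginals of $\mathcal W$ contained in $V$. Then
$$\Lambda=\frac{MF^k}{\max_V\rho_V\,m(V)}.\tag{8}$$
Summing the constraints of (7) gives the lower bound in (8). Equal weights on the orbit of a maximizing view attain it.

**Corollary VI.1.** *For the workload of all $k$-way marginals, let $v_0=\min(g,\lfloor\log_FK\rfloor)$. Within a factor $2^{O(k)}$,*
$$\Lambda\asymp\begin{cases}\dbinom gk\dfrac{F^{2k}}{\tau^2K}&(K\le F^k),\\[3mm]\dbinom gk\dfrac{F^k}{\tau^2\binom{v_0}k}&(K>F^k).\end{cases}$$

*Proof.* By (2) and (8), we must maximize $\binom vk\min(1,K/F^v)$ over $k\le v\le g$. For $v\ge k$ and $d\ge0$,
$$\binom{v+d}k\Big/\binom vk\le\binom{k+d}k\le2^{k+d}.$$
Since $F\ge2$, the choice $v=k$ is within a factor $2^k$ of the maximum in the first case. The choice $v=v_0$ is within a factor $2^{k+1}$ in the second. □

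For $\epsilon\ge1$, additional budget thus reduces the cost exponentially until $K$ reaches $F^k$, and only polynomially afterward.

The polynomial depends on the shape of the workload. Take binary attributes and $2\le\epsilon\le g$, and let $\mathcal W$ be the edge set of a cycle, a hypercube graph, or a complete graph. The densest $v$-vertex subgraphs have $\Theta(v)$, $\Theta(v\log v)$ and $\Theta(v^2)$ edges. By (2) and (8), $\Lambda$ has order
$$\frac M\epsilon,\qquad\frac M{\epsilon\log\epsilon},\qquad\frac M{\epsilon^2},$$
respectively. Since $Q=4$, these rates are optimal for fully interactive protocols as well.

### B. The Effect of Interaction

**Theorem VI.2.** *Let $0<\epsilon\le1$ and $0<\alpha<1$. Suppose that each of the $M$ marginals has at most $Q$ cells, and let $T=M+\lceil512\,Q\ln|\mathcal X|/\alpha^2\rceil$. There is an interactive $\epsilon$-private protocol, in which each participant sends at most one bit, that attains $\max_{A\in\mathcal W}\mathrm{err}_A\le\alpha$ with*
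$$N=O\!\left(\frac{TQ\log^2(T/\alpha)}{\epsilon^2\alpha^2}\right).$$

The proof is in Appendix C.

Consider all $k$-way marginals, with $k$, $\epsilon\le1$ and $\alpha<c_k$ fixed. Non-interactive protocols need $\Theta(g^kF^{2k})$ participants, by Theorem V.4 and Corollary VI.1. The interactive protocol needs $\widetilde O(g^kF^k+gF^{2k})$, where $\widetilde O$ hides logarithmic factors. For $F=g$, it saves a factor $g^{k-1}$ up to logarithms. Hence $1/M$ cannot be replaced by 1 in Theorem V.3(b).

By the last claim of Theorem V.4, the term $g^kF^k$ is necessary. The interactive protocol is therefore optimal up to logarithmic factors when $F^k\le g^{k-1}$.

### C. The Dependence on the Order

The factor $c_k^2$ in Theorem V.4 cannot be replaced by $2^{-o(k)}$. Take all binary $k$-way marginals with $k\ge2$ and $\epsilon=1$. Then $\rho_Vm(V)\le\tau^2K<2$, so $\Lambda\ge2^{k-1}M$.

Now use parity sampling as in [6]. With probability $1/2$, a participant chooses a uniform set of size $k$. Otherwise, she chooses uniformly among the $M'$ smaller nonempty sets. She reports the parity of that set by binary randomized response. By Parseval's identity, $\mathrm{err}_A^2=O((M+2^kM')/N)$. For large $g$ we have $2^kM'\le M$, so $N=O(M/\alpha^2)$ suffices, with an absolute constant.

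## VII. DISCUSSION

### A. Different Privacy Levels Among Participants

Suppose that participant $n$ has her own budget $\epsilon_n$ and view distribution $\pi_n$. Theorems V.1 and V.3 remain true with $NI_A(\pi)$ replaced by $\sum_nI_A(\pi_n)$, where the $n$th term is computed with $\epsilon_n$. For the upper bound, use this sum as the denominator in Algorithm 2. For the lower bounds, apply the proof of Lemma B.1 to each participant separately.

### B. Empirical Tables

The error in [1] is measured against the participants' own table. For fixed records, (5) shows that $\widetilde\theta_A$ estimates the empirical marginal with expected squared error exactly
$$\frac{1-1/F_A}N\left(\frac1{I_A(\pi)}-1\right).$$
For $V=A=[g]$, division by $F_A$ recovers equation (27) of [1]. Our lower bounds transfer to empirical marginals after subtracting the sampling error, which is at most $\sqrt{F_A/N}$ in $\ell_1$.

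### C. Computation

Program (7) can be restricted to views with at most $\max(2k,\lceil\log_2K\rceil)$ attributes, at the cost of a factor 16. To see this, replace $\rho_V$ by its upper bound in (2). Deleting a uniformly random attribute from a larger view at least doubles this bound, and keeps each marginal with probability at least $1/2$. The restricted program has $g^{O(k+\epsilon)}$ variables.

In contrast, the aggregator of Theorem VI.2 maintains a distribution on all of $\mathcal X$. We make no efficiency claim for it.

## VIII. CONCLUSION

For marginals of bounded order, S2M on a random sub-table is optimal among non-interactive protocols up to a constant factor, for all workloads, domain sizes and privacy levels. Interaction gives at most a constant gain for binary attributes or at high accuracy. It can give a polynomial gain for large domains at moderate accuracy.

We have not determined the exact constants, or the interactive sample complexity in the remaining range of large domains and moderate accuracy.

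## APPENDIX A
## PROOF OF THEOREM V.2

We first treat the Boolean cube. For $\omega\in\{\pm1\}^g$, write $\omega_A=\prod_{i\in A}\omega_i$ and $\widehat f(A)=\langle f,\omega_A\rangle$. The proof bounds the operator of multiplication by a polynomial on low-degree functions. Operators of this kind are familiar as Kikuchi matrices [21].

**Lemma A.1.** *Let $\nu\le e^t$ be a density on $\{\pm1\}^g$, and let $k\ge1$ be an integer. There is a random set $B$ with $|B|\le2(t+k)$ such that*
$$\widehat\nu(A)^2\le(2e)^kP(A\subseteq B)\qquad\text{for all }|A|=k.$$

*Proof.* If $k>g$, take $B=\emptyset$. Otherwise, fix weights $w_A\ge0$ on the sets of size $k$, and put
$$S=\sum_Aw_A\widehat\nu(A)^2,\qquad W=\max_{|B|\le2(t+k)}\sum_{A\subseteq B}w_A .$$
Consider the finite game with payoff $(2e)^k\mathbf 1\{A\subseteq B\}-\widehat\nu(A)^2$. By the minimax theorem, it suffices to prove $S\le(2e)^kW$ for all weights.

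Let $d=\lfloor t/k\rfloor+1$, so that $t\le kd\le t+k$. Take functions $\phi,\psi$ of norm 1 and degree at most $kd$. Let $U,U'$ be independent random sets with laws $\widehat\phi(\cdot)^2$ and $\widehat\psi(\cdot)^2$. We have
$$\langle\phi,\omega_A\psi\rangle=\sum_{J\subseteq A}\ \sum_{C:\,C\cap A=J}\widehat\phi(C)\,\widehat\psi(C\triangle A).$$
Applying Cauchy–Schwarz to the inner sums and then to the outer sum gives
$$\langle\phi,\omega_A\psi\rangle^2\le2^k\sum_{J\subseteq A}P(U\cap A=J)\,P(U'\cap A=A\setminus J)=2^kP(A\subseteq U\triangle U').$$
Since $|U\triangle U'|\le2(t+k)$, it follows that $\sum_Aw_A\langle\phi,\omega_A\psi\rangle^2\le2^kW$.

Let $f=\sum_Aw_A\widehat\nu(A)\omega_A$. By Cauchy–Schwarz again,
$$\langle\phi,f\psi\rangle^2\le2^kSW .$$
We may assume $S>0$, so that $f\ne0$. For $1\le j\le d$, take $\phi$ and $\psi$ to be the normalizations of $f^j$ and $f^{j-1}$. This gives $\|f^j\|^2\le2^kSW\|f^{j-1}\|^2$, and so $\|f^d\|^2\le(2^kSW)^d$.

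Finally, $S=\langle\nu,f\rangle$. Jensen's inequality gives
$$S^{2d}\le\langle\nu,f^{2d}\rangle\le e^t(2^kSW)^d .$$
Hence $S\le e^{t/d}2^kW\le(2e)^kW$. □

*Proof of Theorem V.2.* We fix $k\ge1$ and construct a random set $V_k$ that handles all $A$ of size $k$.

**Step 1: Introducing signs.** Fix a shift $h\in\mathcal X$, which will later be chosen uniformly. Draw $X$ with density $\nu$ and an independent uniform $\omega\in\{\pm1\}^g$. Put
$$Z_i=X_i-h_i\mathbf 1\{\omega_i=-1\}.$$
The joint density of $(Z,\omega)$ with respect to the uniform distribution is at most $D$.

For a cell $a$ of $A$, let $G_A(a)=E[\omega_A\mathbf 1\{Z_A=a\}]$. Let $\nu_A$ be the density of $X_A$. Let $\partial_i=(\mathrm{Id}-\mathsf S_i)/2$, where $\mathsf S_i$ shifts coordinate $i$ by $h_i$. Averaging over $\omega$ gives
$$G_A=\frac1{F_A}\Big(\prod_{i\in A}\partial_i\Big)\nu_A .$$
For uniform $h_i$, the average of $\partial_i^*\partial_i$ is $(\mathrm{Id}-E_i)/2$. Therefore
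$$E_h\sum_aG_A(a)^2=\frac{\|\nu^{=A}\|^2}{2^kF_A}.\tag{9}$$

**Step 2: Applying the Boolean lemma.** Keep $h$ fixed, and let $\zeta\le D$ be the density of $Z$. Where $\zeta(z)>0$, define the *level*
$$\ell(z)=\lfloor\ln(D/\zeta(z))\rfloor\ge0 .$$
At level $\ell$ we have $\zeta(z)\le De^{-\ell}$, and the conditional density of $\omega$ given $Z=z$ is at most $D/\zeta(z)\le e^{\ell+1}$.

Let $\beta_A(z)=E[\omega_A\mid Z=z]$. By Lemma A.1, given $Z=z$ we can draw a set $B$ such that
$$|B|\le2(\ell(z)+1+k),\qquad\beta_A(z)^2\le(2e)^kP(A\subseteq B\mid Z=z)\quad(|A|=k).$$

**Step 3: Keeping the agreements.** Given $(Z,B)$, draw $Z'$ from the law of $Z$ conditioned on having level $\ell(Z)$. Then $Z$ and $Z'$ are independent and identically distributed given their common level $\ell$. We obtain
$$\begin{aligned}\sum_aG_A(a)^2&\le E\sum_a\big(E[\beta_A(Z)\mathbf 1\{Z_A=a\}\mid\ell]\big)^2\\&=E[\beta_A(Z)\beta_A(Z')\mathbf 1\{Z_A=Z'_A\}]\\&\le E[\beta_A(Z)^2\mathbf 1\{Z_A=Z'_A\}]\\&\le(2e)^kP(A\subseteq B,\ Z_A=Z'_A).\end{aligned}$$
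The first line is Jensen's inequality. The third uses $2xy\le x^2+y^2$ and the symmetry of $(Z,Z')$. The last uses the independence of $B$ and $Z'$ given $Z$.

Form $V_k$ by keeping each $i\in B$ with $Z_i=Z_i'$ independently with probability $1/4$. Choosing $h$ uniformly and using (9), we get
$$\|\nu^{=A}\|^2\le(16e)^kF_A\,P(A\subseteq V_k).\tag{10}$$

**Step 4: Bounding the size.** Fix $h$, and let $b_\ell$ be the probability of level $\ell$. At that level, $Z'$ has density at most $De^{-\ell}/b_\ell$. Thus, for every $J\subseteq B$, including the empty set,
$$F_J\,P(Z'_J=Z_J\mid Z,B)\le De^{-\ell}/b_\ell .$$
Consequently,
$$\begin{aligned}E[F_{V_k}\mid Z,B]&=E\Big[\prod_{i\in B}\Big(1+\frac{F_i-1}4\mathbf 1\{Z_i'=Z_i\}\Big)\,\Big|\,Z,B\Big]\\&\le\sum_{J\subseteq B}4^{-|J|}\frac{De^{-\ell}}{b_\ell}=\Big(\frac54\Big)^{|B|}\frac{De^{-\ell}}{b_\ell}.\end{aligned}$$
When we average over the levels, $b_\ell$ cancels. For every $h$, this gives
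$$E[F_{V_k}]\le D\sum_{\ell\ge0}e^{-\ell}\Big(\frac{25}{16}\Big)^{\ell+1+k}\le3.7\Big(\frac{25}{16}\Big)^kD .$$

**Step 5: Combining the orders.** Let $V=V_k$ with probability $2^{-k}$, for $k\ge1$. Then
$$E[F_V]\le3.7D\sum_{k\ge1}(25/32)^k<14D .$$
Since $32e<87$, inequality (6) follows from (10). □

## APPENDIX B
## PROOF OF THEOREM V.3

The participants' private coins are independent. Hence the probability of a transcript factorizes as
$$P(y\mid\mathbf x)=c(y)\prod_{n=1}^N\mathcal L_n(y,x_n),$$
where $\mathcal L_n(y,x_n)$ is the probability that the coins of participant $n$ are consistent with her messages in $y$.

We discard transcripts that have probability zero for all inputs. For every other $y$, privacy implies that $\mathcal L_n(y,\cdot)$ is positive and varies by a factor of at most $e^\epsilon$. Let $\nu_{n,y}$ be this function normalized to be a density. Then $e^{-\epsilon}\le\nu_{n,y}\le e^\epsilon$.

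Write $\bar\theta=|\mathcal X|\theta$ for the density of $\theta$. Let $P_\theta$ be the law of $Y$, and let $P_u$ be its law for uniform records. Then
$$P_\theta(y)=P_u(y)\prod_n\langle\bar\theta,\nu_{n,y}\rangle.\tag{11}$$

For a prior on $\theta$, define
$$H_A=\frac1{F_A}\sum_nE\|\nu_{n,Y}^{=A}\|^2,$$
where the expectation is over both $\theta$ and $Y$.

**Lemma B.1.** *For every prior, there is a distribution $\pi$ on views such that $H_A\le240\cdot87^{|A|}NI_A(\pi)$ for all nonempty $A$.*

*Proof.* The function $\nu'_{n,y}=(\nu_{n,y}-e^{-\epsilon})/\tau$ is a density bounded by $K$, and $\nu_{n,y}^{=A}=\tau(\nu'_{n,y})^{=A}$ for nonempty $A$.

Draw $Y$ and a uniform index $n$. Then draw $V$ by applying Theorem V.2 to $\nu'_{n,Y}$. The resulting law $\lambda$ of $V$ satisfies
$$E_\lambda[F_V]\le14K,\qquad H_A\le N\tau^2\,87^{|A|}\,\lambda(A\subseteq V).$$

Let $\pi(V)$ be proportional to $\lambda(V)(1+F_V/K)$. The normalizing constant is at most 15. By (2), $\pi(V)\rho_V\ge\tau^2\lambda(V)/240$ for nonempty $V$. Moving any mass on the empty set to a view does not decrease any $I_A(\pi)$. □

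**Lemma B.2.** *If $\bar\theta$ and $\bar\theta'$ take values in $[3/4,5/4]$, then*
$$KL(P_\theta\|P_{\theta'})\le2\sum_nE_\theta\langle\bar\theta'-\bar\theta,\nu_{n,Y}\rangle^2 .$$

*Proof.* Put $z_n=\langle\bar\theta'-\bar\theta,\nu_{n,Y}\rangle/\langle\bar\theta,\nu_{n,Y}\rangle$. By (11), the divergence equals $-\sum_nE_\theta\ln(1+z_n)$.

The measure $(1+z_n)P_\theta$ is the law of the transcript when record $n$ alone is drawn from $\theta'$. Hence $E_\theta z_n=0$. Also $1+z_n\ge3/5$, and $-\ln(1+z)\le-z+z^2$ for $z\ge-1/2$. The claim follows because the denominator of $z_n$ is at least $3/4$. □

*Proof of Theorem V.3.* For each attribute $i$, fix $\lfloor F_i/2\rfloor$ disjoint ordered pairs of categories. For a set $A$ of size $k$, let $\Psi_A$ consist of the functions
$$\psi(x)=\prod_{i\in A}\big(\mathbf 1\{x_i=a_i\}-\mathbf 1\{x_i=a_i'\}\big),$$
where $(a_i,a_i')$ ranges over the pairs of attribute $i$. These functions have disjoint supports, and
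$$\psi=\psi^{=A},\qquad\|\psi\|^2=2^k/F_A,\qquad|\Psi_A|\ge3^{-k}F_A .$$
Bessel's inequality gives, for every $\nu$,
$$\sum_{\psi\in\Psi_A}\langle\psi,\nu\rangle^2\le\frac{2^k}{F_A}\|\nu^{=A}\|^2.\tag{12}$$

Take radii $r=(r_A)$ with $r_A\ge0$ and $\sum_Ar_A\le1/4$. For signs $\sigma=(\sigma_\psi)$, define
$$\bar\theta_\sigma=1+\sum_Ar_A\sum_{\psi\in\Psi_A}\sigma_\psi\psi .$$
This is a density with values in $[3/4,5/4]$. Let $H_A(r)$ be the value of $H_A$ when $\sigma$ is uniform. We claim that, under this prior,
$$r_A^2\,H_A(r)\le\frac{F_A}{16\cdot6^k}\quad\Longrightarrow\quad E\|\widehat\theta_A-\theta_A\|_1\ge\frac14\Big(\frac23\Big)^kr_A.\tag{13}$$

To prove the claim, flip one sign $\sigma_\psi$ with $\psi\in\Psi_A$. This changes the density by $\pm2r_A\psi$. By Lemma B.2 and (12), the divergence between the two transcript laws, averaged over $\sigma$ and $\psi$, is at most
$$\frac{8r_A^2\,2^kH_A(r)}{|\Psi_A|}\le\frac12 .$$
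By Pinsker's and Jensen's inequalities, their average total variation distance is at most $1/2$. Any guess of $\sigma_\psi$ from $Y$ is therefore wrong with probability at least $1/4$, on average over $\psi$.

By orthogonality, $\sum_a\theta_A(a)\psi(a)=\sigma_\psi r_A2^k/F_A$. Guess $\sigma_\psi$ by the sign of $\sum_a\widehat\theta_A(a)\psi(a)$. A wrong guess forces an $\ell_1$ error of at least $r_A2^k/F_A$ on the support of $\psi$. Summing over the disjoint supports proves (13).

**Part (a).** Let $\pi$ be given by Lemma B.1 for $r=0$, that is, for uniform records. Fix $A$, set all other radii to zero, and take
$$r_A=\frac14\min\left(1,\sqrt{\frac{4F_A}{5\cdot6^kH_A(0)}}\right).$$

In a non-interactive protocol, $\nu_{n,Y}$ depends only on the public coins and message $n$. Their joint law under $\theta_\sigma$ is at most $5/4$ times their law under uniform records. Hence $H_A(r)\le\frac54H_A(0)$, and (13) applies. With Lemma B.1, it gives
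$$\mathrm{err}_A\ge\frac{(2/3)^k}{16\sqrt{300\cdot522^k}}\min\left(1,\sqrt{\frac{F_A}{NI_A(\pi)}}\right).$$
The leading factor is at least $c_k$, because $16\sqrt{300}<300$ and $\frac32\sqrt{522}<35$.

**Part (b).** An interactive protocol can adapt to the radii, so we choose them by a fixed-point argument. By (11), each $H_A(r)$ is a polynomial in $r$. The map
$$r\longmapsto\left(\frac14\min\left(\frac1M,\sqrt{\frac{F_A}{6^{|A|}H_A(r)}}\right)\right)_{A\in\mathcal W}$$
is therefore continuous from $[0,1/(4M)]^{\mathcal W}$ to itself. By Brouwer's theorem, it has a fixed point $r$.

At this point, the hypothesis of (13) holds for all $A\in\mathcal W$ under one prior. Let $\pi$ be given by Lemma B.1 for this prior. Substituting as in part (a) proves the bound.

**Part (c).** Take $\pi$ as in part (a). Fix $A$, set all other radii to zero, and let
$$r_A=\tfrac14\min\big(1,(2^kH_A(0))^{-1/2}\big).$$
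By Lemma B.2, the independence of the signs and (12),
$$E_\sigma\,KL(P_u\|P_{\theta_\sigma})\le2r_A^2\,2^kH_A(0)\le\frac18 .$$
For some $\sigma$, the two transcript laws are thus within total variation distance $1/4$. The two marginals on $A$ are at $\ell_1$ distance at least $(2/3)^kr_A$.

By the triangle inequality, the two expected errors sum to at least $\frac34(2/3)^kr_A$. Hence $\mathrm{err}_A\ge\frac14(2/3)^kr_A$, and Lemma B.1 gives the stated bound. □

## APPENDIX C
## PROOF OF THEOREM VI.2

*Proof.* Put $\gamma=\alpha/(4\sqrt Q)$ and $L=\lceil6\ln(8T/\alpha)\rceil$. The aggregator keeps a distribution $\phi$ on $\mathcal X$, initially uniform, and processes the marginals one at a time.

To make a *query* on $A$, it publishes a uniformly random function $f$ from the cells of $A$ to $\{\pm1\}$. Then $n_0$ new participants report the value of $f$ on their records by binary randomized response. This gives an unbiased estimate $v$ of $E_\theta f$. If $|v-E_\phi f|>\gamma/2$, the aggregator makes the *update*
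$$\phi(x)\leftarrow\frac{\phi(x)\,e^{b\gamma f(x_A)/4}}{E_\phi e^{b\gamma f/4}},\qquad b=\operatorname{sign}(v-E_\phi f).$$

A *run* is a sequence of queries that ends at the first update, or after $L$ queries without an update. After an update, a new run starts on the same marginal. After $L$ queries without one, the aggregator outputs $\widehat\theta_A=\phi_A$ and moves to the next marginal. It stops after at most $T$ runs and outputs uniform tables for any remaining marginals. Each participant answers at most one query, so the protocol is $\epsilon$-private.

**Accuracy of the queries.** By Hoeffding's inequality, we can take $n_0=O(\log(TL/\alpha)/(\epsilon^2\gamma^2))$ so that, except with probability $\alpha/8$, all estimates satisfy $|v-E_\theta f|\le\gamma/4$. Call this event $\mathcal E$.

**Number of runs.** On $\mathcal E$, each update has $b(E_\theta f-E_\phi f)\ge\gamma/4$. By Hoeffding's lemma, it decreases $KL(\theta\|\phi)$ by
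$$\frac{b\gamma}4E_\theta f-\ln E_\phi e^{b\gamma f/4}\ge\frac{\gamma^2}{16}-\frac{\gamma^2}{32}=\frac{\gamma^2}{32}.$$
The initial divergence is at most $\ln|\mathcal X|$. There are thus at most $512\,Q\ln|\mathcal X|/\alpha^2$ updates, and all marginals are completed within $T$ runs.

**Accuracy of the outputs.** Suppose that a run starts with $\Delta=\theta_A-\phi_A$ satisfying $\|\Delta\|_1>\alpha/2$. Then $\|\Delta\|_2>2\gamma$.

For a random $f$, the sum $\sum_af(a)\Delta(a)$ has second moment $\|\Delta\|_2^2$ and fourth moment at most $3\|\Delta\|_2^4$. By the Paley–Zygmund inequality, its absolute value exceeds $\gamma$ with probability at least $3/16$. On $\mathcal E$, such a query causes an update. The probability that $\mathcal E$ holds and some such run ends without an update is therefore at most $T(13/16)^L\le\alpha/8$.

With probability at least $1-\alpha/4$, every output thus has $\ell_1$ error at most $\alpha/2$. The error never exceeds 2, so $\mathrm{err}_A\le\alpha$ for all $A\in\mathcal W$. The protocol uses at most $TLn_0$ participants, which is the stated bound. □
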